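\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\onehalfspacing
\title{\bf Randomization Tests for Exponentially Many Weak Null Hypotheses in Balanced Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher randomization test (FRT) with the largest of $d$ studentized statistics is a standard tool for experiments with many outcomes. It is exact for every $d$ if the treatment affects no unit. We determine how large $d$ can be if only the average effects vanish. Consider a completely randomized experiment with two equal arms, or a matched-pairs experiment, on $N$ units with fixed potential outcomes. At any level $\alpha\le0.49$, we prove that the type I error under the weak null hypothesis is at most $\alpha+C\{\rho\log(2d)\}^{1/4}$. Here $C$ is a universal constant, and $\rho^2$ measures the largest share of one unit or pair in the sum of squares of one outcome. The bound allows arbitrary dependence among outcomes and arbitrary effect heterogeneity, and it covers one-sided hypotheses and the Westfall--Young step-down procedure. For complete randomization with equal arms and bounded standardized outcomes, the test is asymptotically valid for all such populations if and only if $\log d=o(N^{1/2})$. The corresponding normal approximation can fail as soon as $\log d$ has order $N^{1/3}$. Thus the FRT remains valid for average effects in a range where no central limit theorem can justify it. The proof rests on an approximate Ehrhard inequality for sums of random signs.
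\end{abstract}

\section{Introduction to Randomization Tests with Many Outcomes}
\subsection{Literature Review}
Experiments often record many outcomes, or examine one outcome in many subgroups. The max-$t$ procedure of \citet{WY} handles the multiplicity by comparing the largest studentized statistic with its randomization distribution. It adapts to the dependence among the outcomes. As an FRT \citep{Fisher}, it is exact under the sharp null hypothesis of no effect on any unit, however many outcomes there are. Its rejections, though, are usually reported as findings about average effects. That reading requires validity under the weak null hypothesis of \citet{Neyman}.

\citet{WD} proved that the FRT with a Wald-type statistic is asymptotically conservative for weak null hypotheses in finite populations. Their number $d$ of outcomes is fixed. They left the case $d\to\infty$ open, and suggested a Bonferroni correction for several inequalities. \citet{CF} covered other statistics, including maxima, by Gaussian prepivoting, again for fixed $d$. Both papers show that the sampling and reference distributions have normal limits with ordered covariance matrices. The inequality of \citet{Anderson} then orders the probabilities of symmetric convex sets. \citet{Fogarty} gave a Gaussian comparison above the median that serves one-sided tests. For independent samples, see \citet{CR13,CR16} on studentized permutation tests, and \citet{Huang} and \citet{Wang} on the role of equal group sizes for maxima.

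A natural route to large $d$ is a high-dimensional central limit theorem \citep{CCK13,CCKK22}. For independent summands with unrestricted covariance, \citet{CCKK26} reach $\log d=o(N^{1/3})$. We show that this route cannot go further in our problem. \citet{DZ} analyze the bootstrap without a normal intermediate, but they still approximate one distribution by another through matching moments. Under a weak null hypothesis, even the second moments of our two distributions differ.

Finite-sample arguments avoid approximation, but they need special structure. Sign-flipping is exact in any dimension when each observation is symmetric about the null value \citep{ABR}, which heterogeneous effects rule out in general. \citet{SDT} proved that the FRT is exactly valid for the weak null hypothesis in balanced designs with a single binary outcome. They also showed that this can fail for other outcomes.

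\subsection{Our Contributions}
We study the unmodified max-$t$ FRT in experiments with two equal arms.

First, we bound its type I error under the weak null hypothesis, at levels up to $0.49$, for every $N$, every $d$ and every table of nonconstant potential outcomes. The bound involves the table through one number. For bounded standardized outcomes, the excess over the nominal level vanishes when $\log d=o(N^{1/2})$. The same bound holds for the familywise error rate of the step-down procedure.

Second, we show that this range is exact. For every $c>0$, there are bounded standardized outcomes with $\log d\le cN^{1/2}$ for which the type I error is nearly $1/2$.

Third, we show that the normal approximation to the same test can have type I error near one when $\log d\le cN^{1/3}$. For fixed $d$, the usual reason to prefer the FRT to that approximation is exactness under the sharp null hypothesis. Between the two thresholds, only the FRT is valid under the weak one.

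The main tool is a version of the Gaussian inequality of \citet{Ehrhard} for random signs. It holds for polytopes with so many facets that their probabilities are far from the Gaussian ones. It lets us order the sampling and randomization distributions without approximating either by a normal law.

\subsection{Organization and Notation}
Section~\ref{s:fw} sets up the problem, and Section~\ref{s:main} states the results on type I error. Section~\ref{s:ehr} presents the inequality behind them. Section~\ref{s:special} treats special cases and matched pairs, and Section~\ref{s:disc} discusses limitations. The supplementary material contains the proofs.

Let $1_n$ be the vector of $n$ ones. For vectors, $\ip{a}{b}$ is the inner product, $|a|$ the Euclidean norm, $|a|_\infty$ the largest absolute entry, and $a*b$ the entrywise product. Vector inequalities hold entrywise, and a scalar added to a vector is added to each entry. Write $x\vee y=\max(x,y)$ and $x_+=x\vee0$. The \emph{cube} is $\{\pm1\}^n$, and the \emph{slice} consists of its points with sum zero. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The letter $C$ denotes a universal constant that may change from line to line.

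\section{Framework}\label{s:fw}
\subsection{Balanced Completely Randomized Experiments}
There are $N\ge4$ units, with $N$ even. Unit $i$ has fixed potential outcomes $Y_{ik}(j)$ for treatments $j=1,2$ and outcomes $k=1,\ldots,d$. We call this array the \emph{table}. The means are $\bar Y_k(j)=\sum_iY_{ik}(j)/N$, and the average effects are $\tau_k=\bar Y_k(1)-\bar Y_k(2)$. Set $W_i=1$ if unit $i$ receives treatment 1 and $W_i=-1$ otherwise. In a balanced completely randomized experiment (CRE), $W$ is uniform on the slice, so the arm sizes are $N_1=N_2=N/2$. Nothing else is random.

With $\tau=(\tau_1,\ldots,\tau_d)$, the two-sided and one-sided weak null hypotheses are
\[
H_{0\mathrm N}:\tau=0,\qquad \tilde H_{0\mathrm N}:\tau\le0.
\]
The sharp null hypothesis $H_{0\mathrm F}$ states that $Y_{ik}(1)=Y_{ik}(2)$ for all $i$ and $k$.

\subsection{The Max-$t$ Randomization Test}
Hold the observed outcomes fixed, and split the units into two groups according to an assignment $v$. Let $\hat\tau_k$ be the resulting difference in means of outcome $k$, and let $\hat S_k(j,j)$ be its sample variance in group $j$. The studentized statistic is
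\[
t_k(v)=\frac{\hat\tau_k}{\{\hat S_k(1,1)/N_1+\hat S_k(2,2)/N_2\}^{1/2}},
\]
with $0/0=0$ and infinite values allowed. Let $V$ be an independent copy of $W$. The two-sided and one-sided $p$-values are
\[
p=\PP\Big\{\max_k|t_k(V)|\ge\max_k|t_k(W)|\Bigm|W\Big\},\qquad
\tilde p=\PP\Big\{\max_kt_k(V)\ge\max_kt_k(W)\Bigm|W\Big\}.
\]
Both are valid in finite samples under $H_{0\mathrm F}$.

\subsection{The Influence of a Single Unit}
Let $\bar Y_k=\{\bar Y_k(1)+\bar Y_k(2)\}/2$, and define
\begin{equation}\label{e:rho}
s_k^2=\frac12\sum_{i=1}^N\sum_{j=1}^2\{Y_{ik}(j)-\bar Y_k\}^2,\qquad
\rho=\max_{i,j,k}\frac{|Y_{ik}(j)-\bar Y_k|}{s_k}.
\end{equation}
Throughout, no outcome is constant over the whole table, so $s_k>0$. The number $\rho$ looks at one outcome at a time and ignores their dependence. It is always at least $N^{-1/2}$. A sequence of tables has \emph{bounded standardized outcomes} if $\rho=O(N^{-1/2})$. For fixed $d$, the condition $\rho\to0$ is the usual one for finite population central limit theorems \citep{LD}, and it follows from the assumptions of \citet{WD}.

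\section{Type I Error under Weak Null Hypotheses}\label{s:main}
\subsection{A Finite-Sample Bound}
\begin{thm}\label{t:main}
There is a universal constant $C$ such that, for every balanced CRE, every table and every $\alpha\in(0,0.49]$,
\begin{align*}
\PP(p\le\alpha)&\le\alpha+C\{\rho\log(2d)\}^{1/4}\quad\text{under }H_{0\mathrm N},\\
\PP(\tilde p\le\alpha)&\le\alpha+C\{\rho\log(2d)\}^{1/4}\quad\text{under }\tilde H_{0\mathrm N}.
\end{align*}
\end{thm}
Any number below $1/2$ can replace $0.49$ if $C$ is adjusted. The covariance matrices may be singular, as they must be when $d\ge N$, and they may differ between the arms. The outcomes may be skewed.

\subsection{Sharpness}
\begin{thm}\label{t:sharp}
Fix $\alpha\in(0,1)$, $\gamma>0$ and $c>0$. There is $K_0<\infty$ such that, for every large even $N$, some table satisfies $H_{0\mathrm N}$, $\rho\le K_0N^{-1/2}$ and $\log d\le cN^{1/2}$, while in the balanced CRE
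\[
\PP(p\le\alpha)=\PP(\tilde p\le\alpha)\ge1/2-\gamma.
\]
\end{thm}
In the example, the critical value is sensitive to how many units of a small group are treated. This number fluctuates by about $(\log d)^{1/2}$, which moves the critical value by about $(\log d/N)^{1/2}$. The maximum itself fluctuates by only $(\log d)^{-1/2}$. The two scales meet when $\log d$ has order $N^{1/2}$.

\begin{cor}\label{c:iff}
Fix $\alpha\in(0,0.49]$ and a sequence $(d_N)$. In balanced CREs, $\limsup_N\PP(p\le\alpha)\le\alpha$ holds for every sequence of tables with $d_N$ bounded standardized outcomes satisfying $H_{0\mathrm N}$ if and only if $\log d_N=o(N^{1/2})$. The same is true for $\tilde p$ and $\tilde H_{0\mathrm N}$.
\end{cor}

\subsection{The Normal Approximation}
Neyman's covariance estimator for $(\hat\tau_1,\ldots,\hat\tau_d)$ is $\hat S(1,1)/N_1+\hat S(2,2)/N_2$, where $\hat S(j,j)$ is the sample covariance matrix in arm $j$. Let $\hat\Gamma$ be its correlation matrix. The large-sample $p$-value $p_{\mathrm G}$ is the probability, given the data, that a draw from $\mathcal N(0,\hat\Gamma)$ has an entry of absolute value at least $\max_k|t_k(W)|$.

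\begin{thm}\label{t:normal}
Fix $\alpha\in(0,1)$, $\gamma>0$ and $c>0$. There is $K_0<\infty$ such that, for every large even $N$, some table satisfies $H_{0\mathrm F}$, $\rho\le K_0N^{-1/2}$ and $\log d\le cN^{1/3}$, while $\PP(p_{\mathrm G}\le\alpha)\ge1-\gamma$ in the balanced CRE.
\end{thm}
The exponent $1/3$ is the familiar one for Gaussian approximation \citep{CCKK26}. Theorem~\ref{t:normal} shows that balance does not improve it, and that the error can be in the liberal direction. These tables have $\rho\log(2d)\to0$, so they lie within the range of Theorem~\ref{t:main}.

\subsection{Unequal Arms}
Balance cannot be dropped from Theorem~\ref{t:main}, even for fixed $d$. The next result is a finite population form of a known phenomenon \citep{Huang,CR16}.

\begin{prop}\label{p:unbal}
Consider CREs with $N_1/N\to p_1\in(0,1)$, where $p_1\ne1/2$. For any $\alpha\in(0,1)$ and $\gamma>0$, there are a fixed $d$ and tables with bounded standardized outcomes satisfying $H_{0\mathrm N}$ for which $\liminf_N\PP(p\le\alpha)\ge1-\gamma$.
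\end{prop}

\section{An Ehrhard Inequality for Random Signs}\label{s:ehr}
\subsection{Effect Heterogeneity as Added Noise}\label{s:reduce}
Define $m_k,\delta_k\in\RR^N$ by
\[
m_{ik}=\frac{Y_{ik}(1)+Y_{ik}(2)-2\bar Y_k}{2s_k},\qquad
\delta_{ik}=\frac{Y_{ik}(1)-Y_{ik}(2)}{2s_k}.
\]
Then $\ip{1_N}{m_k}=0$, the sign of $\ip{1_N}{\delta_k}$ is that of $\tau_k$, and
\begin{equation}\label{e:norm}
|m_k|^2+|\delta_k|^2=1,\qquad |m_k|_\infty\vee|\delta_k|_\infty\le\rho.
\end{equation}
Up to location and scale, the observed values of outcome $k$ form the vector $y_k=m_k+W*\delta_k$. Let $\hat s_k^2=|y_k|^2-\ip{1_N}{y_k}^2/N$ and $R_k(v)=\ip{v}{y_k}/\hat s_k$. The within-group sum of squares is $\hat s_k^2-\ip{v}{y_k}^2/N$, so
\[
t_k(v)=R_k(v)\left\{\frac{N-2}{N-R_k(v)^2}\right\}^{1/2}.
\]
This is the same odd increasing function of $R_k(v)$ for every $k$. We may therefore compute $p$ and $\tilde p$ from the $R_k$. Their numerators are
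\begin{equation}\label{e:decomp}
\ip{W}{y_k}=\ip{W}{m_k}+\ip{1_N}{\delta_k},\qquad
\ip{V}{y_k}=\ip{V}{m_k}+\ip{V*W}{\delta_k}.
\end{equation}
If $V$ and $W$ were uniform on the cube, then $V$ and $V*W$ would be independent. Under $H_{0\mathrm N}$, the second vector in \eqref{e:decomp} would then be a copy of the first plus independent symmetric noise. We need to know that such noise cannot raise the probability of an acceptance region. This is false for general distributions, since noise can move mass into a convex set.

\subsection{The Inequality}
Let $U$ be uniform on $\{\pm1\}^n$. Take $a_1,\ldots,a_d\in\RR^n$ with $|a_k|\le1$ and $|a_k|_\infty\le\rho$, where now $\rho>0$ is any such bound. Put $A=(\ip{U}{a_k})_{k\le d}$ and $h(b)=\PP(A\le b)$. Here and in the proofs,
\begin{equation}\label{e:par}
L=\log(2d),\qquad \eps=(\rho L)^{1/4},\qquad r=\eps L^{-1/2}.
\end{equation}

\begin{thm}\label{t:ehr}
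If $\eps<1$, then for all $b^1,b^2\in\RR^d$,
\[
h\left(\frac{b^1+b^2}2+3r\right)\ge
\Phi\left[\frac{\Phi^{-1}\{(1-\eps)h(b^1)\}+\Phi^{-1}\{(1-\eps)h(b^2)\}}2\right]-C\eps.
\]
\end{thm}

\begin{cor}\label{c:noise}
If $B\in\RR^d$ is independent of $U$ and has the same law as $-B$, then for all $b\in\RR^d$,
\[
\PP(A+B\le b)\le\max\{\PP(A\le b+3r),\,1/2\}+C\eps.
\]
\end{cor}

For Gaussian $U$, Theorem~\ref{t:ehr} holds with $\eps=r=0$ by Ehrhard's inequality. Corollary~\ref{c:noise} is a discrete counterpart of the comparisons of \citet{Anderson} and \citet{Fogarty}. Our proof borrows the idea of steering two processes from the Gaussian proofs of \citet{Borell} and especially \citet{vH}. The obstacle on the cube is that the midpoint of two vertices is not a vertex. Discrete Brunn--Minkowski and Pr\'ekopa--Leindler inequalities round it to one \citep{OV,GRST}, but rounding can move a maximum of linear forms a long way. We choose the rounded coordinates by auxiliary coin tosses that do not affect which linear form is largest. Their noise then has to be controlled for one form only.

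Theorem~\ref{t:main} needs two further ideas. The randomization distribution is conditional on $W$, and we must show that it is close to its average. Also, the random denominators $\hat s_k$ can move the thresholds by more than the spread of the maximum, so they cannot be replaced by their limits. We show that the noise in \eqref{e:decomp} absorbs this movement.

\section{Special Cases and Extensions}\label{s:special}
\subsection{Multiple Testing}
For $\mathcal K\subseteq\{1,\ldots,d\}$, let $p_{\mathcal K}$ be the $p$-value computed from the outcomes in $\mathcal K$. The step-down max-$t$ procedure is the closed test that rejects $\tau_k=0$ when $p_{\mathcal K}\le\alpha$ for all $\mathcal K\ni k$ \citep{WY,RW}.

\begin{cor}\label{c:fwer}
In a balanced CRE with $\alpha\le0.49$, suppose $d_0\ge1$ of the hypotheses $\tau_k=0$ are true, and let $\rho_0$ be \eqref{e:rho} computed from those outcomes. The probability of any false rejection is at most $\alpha+C\{\rho_0\log(2d_0)\}^{1/4}$. The same holds for the hypotheses $\tau_k\le0$ with one-sided $p$-values.
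\end{cor}

\subsection{Binary Outcomes}
Suppose outcome $k$ is binary and would occur in $e_k$ units under either treatment, where $1\le e_k\le N/2$. Then $s_k^2=e_k(1-e_k/N)$, so $\rho^2\le1/\min_ke_k$. Theorem~\ref{t:main} gives asymptotic validity when $\min_ke_k/\log^2(2d)\to\infty$. The events may be rare, and they may occur in different units under the two treatments.

\subsection{Subgroups and Treatment Rules}
Let $Y_i(j)$ be a single outcome. Let $\pi_0,\ldots,\pi_d$ be rules fixed before randomization, where $\pi_k(i)\in\{0,1\}$ indicates that rule $k$ gives treatment 1 to unit $i$. Set $Y_{ik}(j)=\{\pi_k(i)-\pi_0(i)\}Y_i(j)$. Then $\tilde H_{0\mathrm N}$ says that no rule has a larger mean outcome than $\pi_0$. With $\pi_0=0$, it says that none of $d$ subgroups benefits on average. Theorem~\ref{t:main} tests these inequalities jointly, without a Bonferroni correction and however much the subgroups overlap.

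\subsection{Confidence Regions}
Subtract $x\in\RR^d$ from the outcomes observed in arm 1, and call the resulting $p$-value $p(x)$. Apply Theorem~\ref{t:main} to the table $\{Y_{ik}(1)-\tau_k,\,Y_{ik}(2)\}$. For $\alpha\le0.49$, the region $\{x:p(x)>\alpha\}$ covers $\tau$ with probability at least $1-\alpha-C\{\rho\log(2d)\}^{1/4}$, where $\rho$ is computed from that table. Under constant effects, the coverage is at least $1-\alpha$.

\subsection{Matched Pairs}
Now let there be $n\ge2$ pairs. Independent fair signs $W_1,\ldots,W_n$ decide which member of each pair receives treatment 1. Let $D_{ik}(w)$ be the difference in outcome $k$ between the members of pair $i$ under treatments 1 and 2 when $W_i=w$. Replace \eqref{e:rho} by
\[
s_k^2=\frac12\sum_{i=1}^n\{D_{ik}(1)^2+D_{ik}(-1)^2\}>0,\qquad
\rho=\max_{i,k,w}|D_{ik}(w)|/s_k.
\]
Define $p$ and $\tilde p$ with paired $t$ statistics and with $V$ uniform on the cube.

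\begin{thm}\label{t:pairs}
With these definitions, both bounds of Theorem~\ref{t:main} hold in matched-pairs experiments for every $\alpha\in(0,0.49]$.
\end{thm}

\section{Discussion}\label{s:disc}
With two equal arms, the max-$t$ FRT supports conclusions about average effects whenever $\rho\log(2d)$ is small. Equal allocation matters for two reasons. It gives the decomposition \eqref{e:decomp}, and it turns all the $t$ statistics into one function of linear statistics.

Our sharpness result concerns the range of $d$. We do not claim that the exponent $1/4$ is optimal, and we have not computed $C$, so the bound is not a numerical correction for small experiments. By Proposition~\ref{p:unbal}, unequal arms need a different statistic. We do not know whether an efficient FRT can reach $\log d=o(N^{1/2})$ with unequal arms or with more than two treatments.

\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
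\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelem}{A\arabic{lem}}

Section~\ref{a:lem} collects lemmas, Section~\ref{a:main} proves the theorems, and Section~\ref{a:other} proves the remaining statements.

Recall $L$, $\eps$ and $r$ from \eqref{e:par}. A bound on a probability with error $C\eps$ is trivial unless $\eps$ is below a small universal constant, so we assume this wherever $\eps$ appears. Since $L\ge\log2$,
\begin{equation}\label{e:scales}
\rho/r^2=\eps^2,\qquad \rho L^{1/2}/r=\eps^3,\qquad \rho/r\le2\eps^3.
\end{equation}
The vectors $U$ and $U'$ are independent and uniform on the cube. For a maximum over $k$, the letter $\kappa$ denotes the smallest maximizing index.

\section{Lemmas}\label{a:lem}
\begin{lem}\label{l:max}
If $X$ is uniform on the cube or on the slice, and $|a_k|\le1$ for all $k\le d$, then $\EE\max_k\ip{X}{a_k}^4\le CL^2$.
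\end{lem}
\begin{proof}
A uniform point of the slice arises by pairing the coordinates at random and giving opposite fair signs within each pair. The sum of $(a_{ik}-a_{i'k})^2$ over the pairs is at most $2$. In both cases, Hoeffding's inequality gives $\PP(\max_k|\ip{X}{a_k}|>x)\le2de^{-x^2/4}$. Integrate the minimum of this bound and one.
\end{proof}

The next lemma is a Littlewood--Offord inequality for polytopes, of the kind that \citet{OST} derived from the method of \citet{Kane}. We need a version without a lower bound on individual coefficients.

\begin{lem}\label{l:anti}
Let $|a_k|=1$ and $|a_k|_\infty\le\rho$ for all $k$, and let $F(u)=\max_k\{\ip{u}{a_k}-b_k\}$. Then $\PP\{0\le F(U)\le x\}\le CxL^{1/2}$ for $x\ge2\rho$.
\end{lem}
\begin{proof}
Let $\psi$ equal $1$ on $(-\infty,-x]$, equal $2$ on $[2x,\infty)$, and be linear in between. Fix $i$ and all coordinates but the $i$th. Write $F^\pm$, $\psi^\pm$ and $a^\pm$ for the values of $F$, $\psi(F)$ and $a_{i\kappa}$ when $u_i=\pm1$. By convexity, $F^+-F^-=2\bar a$ with $a^-\le\bar a\le a^+$. Hence
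\[
\psi^+a^+-\psi^-a^-=\psi^+(a^+-\bar a)+\psi^-(\bar a-a^-)+(\psi^+-\psi^-)\bar a
\]
is a sum of three nonnegative terms. If $F^+$ or $F^-$ lies in $[0,x]$, then both lie in $[-x,2x]$, and the sum is at least $a^+-a^-+2\bar a^2/(3x)$. This is at least $2(a^\pm)^2/(3x)$, because $(a^\pm)^2\le\bar a^2+2\rho(a^+-a^-)$. Therefore
\[
\EE\{\psi(F)U_ia_{i\kappa}\}=\tfrac12\EE(\psi^+a^+-\psi^-a^-)\ge\frac1{3x}\EE\{a_{i\kappa}^21(0\le F\le x)\}.
\]
Summing over $i$ gives $\PP(0\le F\le x)\le6x\,\EE\max_k|\ip{U}{a_k}|$. Apply Lemma~\ref{l:max}.
\end{proof}

The following lemma will absorb the random denominators.

\begin{lem}\label{l:exit}
Let $|\delta_k|_\infty\le\rho$ for all $k$, and put $\sigma_k=|\delta_k|$ and $\sigma=(\sigma_k)_{k\le d}$. For a set $I$ of coordinates, let $B^I_k=\sum_{i\in I}U_i'\delta_{ik}$. For every random vector $A$ independent of $U'$ and every $b\in\RR^d$, there is a nonrandom set $I$ with
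\[
\PP(A+B^I\le b+\eps\sigma)\le\PP(A+B^I\le b+r)+C\eps.
\]
\end{lem}
\begin{proof}
Call $k$ \emph{heavy} if $\eps\sigma_k>r$, that is, $\sigma_k^2>1/L$. Let $H=\lfloor\eps^{-2}\rfloor$. Place the coordinates independently and uniformly into $H$ blocks. For a heavy $k$, Chernoff's bound shows that the sum of $\delta_{ik}^2$ over a given block is below $\sigma_k^2/(2H)$ with probability at most
\[
\exp\{-\sigma_k^2/(8H\rho^2)\}\le\exp(-L\eps^{-6}/8)<1/(dH).
\]
We can thus fix a partition for which this happens for no block and no heavy $k$.

Let $I_j$ be the union of the first $j$ blocks, and let $S^j=A+B^{I_j}$ for $0\le j\le H$. Let $G_j$ be the event that $S^j\le b+\eps\sigma$ and $S_k^j>b_k$ for some heavy $k$. If $S^j\le b+\eps\sigma$ and $G_j$ fails, then $S^j\le b+r$. It suffices to find $j$ with $\PP(G_j)\le C\eps$.

Fix $j<H$, and condition on $A$ and the signs in $I_j$. On $G_j$, choose a heavy $k$ with $S^j_k>b_k$, and put $\lambda=\sigma_kH^{-1/2}\ge\eps\sigma_k>r$. The sum of $U_i'\delta_{ik}$ over any nonempty union of later blocks has standard deviation between $\lambda/\sqrt2$ and $\sigma_k$. By the Berry--Esseen theorem, its distribution function is within $C\rho/\lambda\le C\eps^3$ of the normal one. So block $j+1$ contributes at least $2\lambda$ with probability at least $\Phi(-2\sqrt2)-C\eps^3$. Independently, by L\'evy's maximal inequality, all partial sums over blocks $j+2,\ldots,H$ exceed $-\lambda$ with probability at least $1-2\Phi(-\eps)-C\eps^3$. Both events therefore occur with probability at least $\eps/C$.

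When both occur, $S_k^l>b_k+\eps\sigma_k$ for all $l>j$, so $j$ is the last index at which $G_j$ holds. The events that $j$ is the last such index are disjoint. Hence $\sum_{j<H}\PP(G_j)\le C/\eps$, and some $j$ has $\PP(G_j)\le C/(\eps H)\le C\eps$.
\end{proof}

For vectors satisfying \eqref{e:norm} and for $b\in\RR^d$, define
\begin{equation}\label{e:F2}
F(u,w)=\max_k\{\ip{u}{m_k+w*\delta_k}-b_k\}.
\end{equation}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\begin{lem}\label{l:conc}
The function $g(w)=\EE\chi\{F(U,w)/r\}$ satisfies $\Var\{g(U')\}\le C\eps^4$.
\end{lem}
\begin{proof}
Let $w^{(i)}$ be $w$ with its $i$th sign flipped, and let $\kappa$ be the maximizer at $(U,w)$. Then $F(U,w^{(i)})\ge F(U,w)-2U_iw_i\delta_{i\kappa}$. Monotonicity of $\chi$ and Taylor's theorem give
\[
g(w)-g(w^{(i)})\le\frac2r\EE\big[\chi'\{F(U,w)/r\}U_iw_i\delta_{i\kappa}\big]+\frac C{r^2}\EE\delta_{i\kappa}^2.
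\]
View the two terms as vectors indexed by $i$. The inner product of the first with any unit vector $e$ is at most
\[
(C/r)\,\EE\max_k|\ip{U}{e*w*\delta_k}|\le C\rho L^{1/2}/r,
\]
by Lemma~\ref{l:max} and $|e*w*\delta_k|\le\rho$. The second has norm at most $C\max_k|\delta_k*\delta_k|/r^2\le C\rho/r^2$. By \eqref{e:scales}, $\sum_i\{g(w)-g(w^{(i)})\}_+^2\le C\eps^4$ for every $w$. The Efron--Stein inequality bounds the variance by the mean of this sum.
\end{proof}

We pass between the cube and the slice with the coupling of \citet{Hajek}.

\begin{lem}\label{l:slice}
For even $N$, one can couple $U$ with a uniform point $V$ of the slice so that the following holds for all $a_k\in\RR^N$ with $|a_k|\le2$ and all $b$. With $F(u)=\max_k\{\ip{u}{a_k}-b_k\}$ and $\beta=\max_k|\ip{1_N}{a_k}|$,
\[
\EE\{F(U)-F(V)\}^2\le C\{(L+\beta^2)/N+N^{-1/2}\}.
\]
\end{lem}
\begin{proof}
Let $S=\ip{1_N}{U}$ have sign $s$. Flip a uniformly chosen set $D$ of $|S|/2$ coordinates with $U_i=s$, and call the result $V$. By permutation symmetry, $V$ is uniform on the slice. Given $(S,V)$, the set $D$ is a simple random sample from $\{i:V_i=-s\}$. We have
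\[
2s\sum_{i\in D}a_{i,\kappa(V)}\le F(U)-F(V)\le2s\sum_{i\in D}a_{i,\kappa(U)}.
\]
Given $U$, the sum on the right is the total of a simple random sample with sampling fraction $f\le|S|/N$. Its mean is $f\{\ip{1_N}{a_\kappa}+s\ip{U}{a_\kappa}\}/2$, and its variance is at most $f|a_\kappa|^2$. Its conditional second moment is thus at most
\[
(S/N)^2\big\{\beta+\max_k|\ip{U}{a_k}|\big\}^2+4|S|/N.
\]
Given $(S,V)$, the sum on the left obeys the same bound with $V$ in place of $U$. Conclude by $\EE S^4\le3N^2$, Lemma~\ref{l:max} and the Cauchy--Schwarz inequality.
\end{proof}

The last lemma serves the counterexamples. Let $n\to\infty$ with $n=o(N)$, and put $N'=N-n$. Let $u_1,\ldots,u_{2^n}\in\RR^N$ have their first $n$ entries zero and all other entries independent fair signs. Define $M(v)=\max_l|\ip{v}{u_l}|$. Its law is the same for all $v$ in the cube.

\begin{lem}\label{l:gumbel}
There is a sequence $x_N\sim(2n\log2)^{1/2}$ such that, for $v$ in the cube and fixed $y\in\RR$,
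\[
\PP\{M(v)\le\sqrt{N'}(x_N+y/x_N)\}\to\exp(-e^{-y}).
\]
If $n^2/N\to0$, then also $2^{n+1}\Phi(-x_N-y/x_N)\to e^{-y}$.
\end{lem}
\begin{proof}
Let $S$ be a sum of $N'$ independent fair signs. Cram\'er's theorem \citep[Chapter VIII]{Petrov} states that, for $1\le x=o(N^{1/2})$,
\[
\PP(S>x\sqrt{N'})=\{1+o(1)\}\Psi(x),\qquad \Psi(x)=\Phi(-x)\exp\{N'\Lambda(x/\sqrt{N'})\}.
\]
Here $\Lambda$ is analytic near zero, and $\Lambda(t)=O(t^4)$ because the third cumulant vanishes. For $x$ of order $n^{1/2}$, the exponent is $O(n^2/N)=o(n)$. So $2^{n+1}\Psi(x_N)=1$ has a solution with the stated growth. Moving from $x_N$ to $x_N+y/x_N$ changes the exponent by $O(n/N)$ and multiplies $\Phi(-x)$ by $e^{-y}+o(1)$. Both claims follow, since $M(v)$ is the maximum of $2^n$ independent copies of $|S|$.
\end{proof}

\section{Proofs of the Main Theorems}\label{a:main}
We begin with the inequality for random signs, on which Theorems~\ref{t:main} and~\ref{t:pairs} depend.

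\begin{proof}[Proof of Theorem~\ref{t:ehr}]
We construct two vertices $U^1$ and $U^2$ that tend to lie near the two polytopes, and whose average differs from $U$ in few coordinates. All $O(\cdot)$ terms in this proof have universal constants.

\medskip\noindent\textbf{Step 1: value functions.}
Define $z$ by $\Phi(-z)=\eps$. Then $1\le z^2\le2\log(1/\eps)$ and $\phi(z)\ge z\eps$. For $j=1,2$, let
\[
F_j(u)=\max_k\{\ip{u}{a_k}-b_k^j\},\qquad \theta_j(u)=z-4z\min\{1,F_j(u)_+/r\}.
\]
Flipping one sign changes $\theta_j$ by at most $2\zeta$, where $\zeta=4z\rho/r\le8z\eps^3$. For $0\le i\le n$, put
\[
\Theta_j(u_1,\ldots,u_i)=\Phi^{-1}\big[\EE\,\Phi\{\theta_j(u_1,\ldots,u_i,U_{i+1},\ldots,U_n)\}\big]\in[-3z,z].
\]
The map $x\mapsto\Phi\{\Phi^{-1}(x)+2\zeta\}$ is concave, since its derivative $\exp\{-2\zeta\Phi^{-1}(x)-2\zeta^2\}$ decreases. By Jensen's inequality, flipping $u_i$ changes $\Theta_j$ by at most $2\zeta$ as well. For the empty sequence,
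\begin{equation}\label{e:start}
\Theta_j(\emptyset)\ge\Phi^{-1}\{(1-\eps)h(b^j)\}.
\end{equation}

\medskip\noindent\textbf{Step 2: the coupling.}
Let $\omega_1,\ldots,\omega_n$ be uniform on $(0,1)$, independent of each other and of $U$. Let $\mathcal F_i$ be generated by $(U_l,\omega_l)_{l\le i}$. We build $U^1$ and $U^2$ one coordinate at a time, and write
\[
Z_i=\frac12\sum_{j=1}^2\Theta_j(U^j_1,\ldots,U_i^j),\qquad P_i=\Phi(Z_i).
\]
Let $\nu$ be the first $i\ge0$ with $Z_i\le-z$, or $n$ if there is none. At step $i$, define the $\mathcal F_{i-1}$-measurable numbers $X_j$, $\mu_j$ and $x_j$ by
\[
X_j=\Theta_j(U_1^j,\ldots,U_{i-1}^j),\qquad \mu_j\pm x_j=\Theta_j(U_1^j,\ldots,U_{i-1}^j,\pm1).
\]
Then $|x_j|\le\zeta$. Set
\[
w_i=2z(|x_1|+|x_2|)\,1(i\le\nu),\qquad D_i=1(\omega_i\le w_i).
\]
The weight $w_i$ is $\mathcal F_{i-1}$-measurable, and $w_i\le4z\zeta\le1$. If $D_i=0$, put $U_i^1=U_i^2=U_i$. If $D_i=1$, put $U_i^1=-U_i^2$, with $U_i^1=1$ if $x_1\ge x_2$ and $U_i^1=-1$ otherwise. In either case,
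\begin{equation}\label{e:mid}
U_i=(U_i^1+U_i^2)/2+D_iU_i.
\end{equation}

\medskip\noindent\textbf{Step 3: one step of the coupling.}
Work on $\{i\le\nu\}$, and let $\EE_i$ denote expectation given $\mathcal F_{i-1}$. Put
\[
\bar x=(x_1+x_2)/2,\qquad \tilde x=|x_1-x_2|/2,\qquad q_i=x_1^2+x_2^2=2(\bar x^2+\tilde x^2).
\]
For $|x|\le3z$ and $z|t|\le1$, integrating $\phi(x+s)=\phi(x)e^{-xs-s^2/2}$ gives
\begin{equation}\label{e:taylor}
\Phi(x+t)-\Phi(x)=\phi(x)\{t-xt^2/2+O(z^2|t|^3)\}.
\end{equation}
Let $e_j=\mu_j-X_j$. Since $2\Phi(X_j)=\Phi(\mu_j+x_j)+\Phi(\mu_j-x_j)$, we have $|e_j|\le|x_j|$. Averaging \eqref{e:taylor} at $x=X_j$ over $t=e_j\pm x_j$ gives $e_j=X_j(e_j^2+x_j^2)/2+O(z^2|x_j|^3)$. Thus $e_j=O(zx_j^2)$, and substituting this back,
\[
e_j=X_jx_j^2/2+O(z^2\zeta x_j^2).
\]

The increment $\Delta=Z_i-Z_{i-1}$ is $(e_1+e_2)/2$ plus a random term. That term equals $\pm\bar x$ with probability $(1-w_i)/2$ each, and equals $\tilde x$ with probability $w_i$. Hence $|\Delta|\le|x_1|+|x_2|$ and $\EE_i\Delta^2=\bar x^2+O(z\zeta q_i)$. With $\phi_i=\phi(Z_{i-1})$, equation \eqref{e:taylor} gives
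\[
\EE_i(P_i-P_{i-1})=\phi_i\Big\{w_i\tilde x+\frac14\sum_{j=1}^2X_j(x_j^2-\bar x^2)+O(z^2\zeta q_i)\Big\}.
\]
Now $|x_j^2-\bar x^2|=\tilde x|x_j+\bar x|$, $\sum_j|x_j+\bar x|\le2(|x_1|+|x_2|)$ and $|X_j|\le3z$. The middle term is therefore at least $-3w_i\tilde x/4$. Also $w_i\ge4\tilde x$. Using $P_i-P_{i-1}=\phi_i\Delta\{1+O(z\zeta)\}$ for the second moment, we obtain
\begin{equation}\label{e:drift}
\EE_i(P_i-P_{i-1})\ge\phi_i(\tilde x^2-Cz^2\zeta q_i),\qquad
\EE_i(P_i-P_{i-1})^2\ge\phi_i^2(\bar x^2-Cz\zeta q_i).
\end{equation}

\medskip\noindent\textbf{Step 4: summing the steps.}
On $\{i\le\nu\}$ we have $|Z_{i-1}|\le z$. So $z\eps\le\phi_i\le1$, and $z^2\zeta/\phi_i\le8z^2\eps^2$ is small. The increment of $P+P^2$ is $(1+2P_{i-1})(P_i-P_{i-1})+(P_i-P_{i-1})^2$. By \eqref{e:drift}, its conditional mean is at least
\[
\phi_i^2q_i/2-C\phi_iz^2\zeta q_i\ge\phi_i^2q_i/4.
\]
Because $0\le P+P^2\le2$, it follows that $\EE\sum_{i\le\nu}\phi_i^2q_i\le8$. Together with $w_i^2\le8z^2q_i$ and the first part of \eqref{e:drift}, this gives
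\begin{equation}\label{e:energy}
\EE\sum_iw_i^2\le64\eps^{-2},\qquad \EE P_\nu\ge P_0-Cz^2\eps^2\ge P_0-C\eps.
\end{equation}

Let $G=\{Z_\nu>-z\}$. Outside $G$ we have $P_\nu\le\eps$, so $\PP(G)\ge P_0-C\eps$. On $G$ we have $\nu=n$ and $\theta_1(U^1)+\theta_2(U^2)>-2z$. Each term is at most $z$, so each exceeds $-3z$. Thus $F_1(U^1)<r$ and $F_2(U^2)<r$ on $G$.

\medskip\noindent\textbf{Step 5: the rounding error.}
Let $\kappa$ maximize $A_k-(b_k^1+b_k^2)/2$. It is a function of $U$ alone. By \eqref{e:mid}, on $G$,
\begin{equation}\label{e:round}
\max_k\{A_k-(b_k^1+b_k^2)/2\}\le r+\sum_iw_iU_ia_{i\kappa}+\sum_i(D_i-w_i)U_ia_{i\kappa}.
\end{equation}
For fixed $k$ and $\lambda$, the process $\exp\sum_{l\le i}(\lambda w_lU_la_{lk}-\lambda^2\rho^2w_l^2/2)$ is a supermartingale for $(\mathcal F_i)$. A union bound over $k$ and \eqref{e:energy} show that the first sum in \eqref{e:round} exceeds $r$ with probability at most
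\[
\PP\Big(\sum_iw_i^2>\eps^{-3}\Big)+d\exp\Big(-\frac{r^2\eps^3}{2\rho^2}\Big)
\le64\eps+d\exp(-L\eps^{-3}/2)\le C\eps.
\]
For the second sum, condition on all of $U$. This fixes $\kappa$, and the $D_i-w_i$ are martingale differences with respect to $\omega_1,\ldots,\omega_n$. The second moment of the sum is therefore at most
\[
\EE\sum_iw_ia_{i\kappa}^2\le\rho\,\EE\Big(\sum_iw_i^2\Big)^{1/2}\le8\rho/\eps.
\]
By Chebyshev's inequality and \eqref{e:scales}, it exceeds $r$ with probability at most $8\eps$. So the left side of \eqref{e:round} is at most $3r$ with probability at least $P_0-C\eps$. The theorem follows from \eqref{e:start}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:noise}]
For $x\ge0$, the function $t\mapsto\Phi(x+t)+\Phi(x-t)$ is maximized at $t=0$. Hence $\Phi[\{\Phi^{-1}(q)+\Phi^{-1}(q')\}/2]\ge(q+q')/2$ whenever $q,q'\in(0,1)$ and $q+q'\ge1$. Theorem~\ref{t:ehr} then gives, for every $y\in\RR^d$,
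\[
(1-\eps)\{h(b-y)+h(b+y)\}/2\le\max\{h(b+3r),1/2\}+C\eps.
\]
Set $y=B$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:pairs}]
The two-sided bound follows from the one-sided bound applied to the $2d$ outcomes $\pm Y_{ik}(j)$. So assume $\tilde H_{0\mathrm N}$. We treat the CRE first, in the notation of Section~\ref{s:reduce}, with $\sigma_k=|\delta_k|$. Let $(U,V)$ and $(U',W)$ be independent copies of the coupling in Lemma~\ref{l:slice}. Put
\[
A_k=\ip{U}{m_k},\qquad B_k=\ip{U*U'}{\delta_k}.
\]
The vectors $U$ and $U*U'$ are independent and uniform on the cube.

\medskip\noindent\textbf{Step 1: comparison on the cube.}
We claim that, for every $b\in\RR^d$,
\begin{equation}\label{e:compare}
\PP(A+B\le b+\eps\sigma+2r)\le\max\{\PP(A\le b-r),1/2\}+C\eps.
\end{equation}
Choose $I$ from Lemma~\ref{l:exit} for the threshold $b-5r$ and the signs $U*U'$. Then
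\begin{align*}
\PP(A+B\le b+\eps\sigma+2r)
&\le\PP(A+B\le b+\eps\sigma-8r)+C\eps\\
&\le\max\{\PP(A+B^I\le b+\eps\sigma-5r),1/2\}+C\eps\\
&\le\max\{\PP(A+B^I\le b-4r),1/2\}+C\eps\\
&\le\max\{\PP(A\le b-r),1/2\}+C\eps.
\end{align*}
The first line is Lemma~\ref{l:anti} for the unit vectors $(m_k,\delta_k)\in\RR^{2N}$. The second is Corollary~\ref{c:noise} for $A+B^I$ with noise $B-B^I$. The third is Lemma~\ref{l:exit}. The fourth is Corollary~\ref{c:noise} for $A$ with noise $B^I$.

\medskip\noindent\textbf{Step 2: a nonrandom critical value.}
Let $Q=\max_k(A_k+B_k-\eps\sigma_k/2)$, and choose a number $t$ with
\begin{equation}\label{e:quant}
\PP(Q>t+2r)\le\alpha+3\eps\le\PP(Q\ge t+2r).
\end{equation}
Lemma~\ref{l:max} gives $\EE Q^2\le CL$. Since $3\eps\le\alpha+3\eps\le1/2$, Chebyshev's inequality gives $|t|\le C(L/\eps)^{1/2}$.

\medskip\noindent\textbf{Step 3: the denominators.}
We have
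\begin{equation}\label{e:shat}
\hat s_k^2-1=2\ip{W}{m_k*\delta_k}-\ip{W}{\delta_k}^2/N,
\end{equation}
with $|m_k*\delta_k|\le\rho\sigma_k$ and $|\ip{W}{\delta_k}|/N\le\rho$. If $\sigma_k=0$, then $\hat s_k=1$. For the other $k$, apply Lemma~\ref{l:max} to the vectors $m_k*\delta_k/(\rho\sigma_k)$ and $\delta_k/\sigma_k$. With probability at least $1-\eps$, we get $|\hat s_k-1|\le|\hat s_k^2-1|\le C\rho\sigma_k(L/\eps)^{1/2}$ for all $k$. On that event, every $\hat s_k$ is positive and
\begin{equation}\label{e:denom}
|t\hat s_k-t|\le C\eps^3\sigma_k\le\eps\sigma_k/2\quad\text{for all }k.
\end{equation}

\medskip\noindent\textbf{Step 4: the randomization distribution.}
Take $b_k=t+r+\eps\sigma_k/2$ in \eqref{e:F2}, so that $F(U,U')=Q-t-r$. Given $W$, apply Lemma~\ref{l:slice} to the first argument of $F$, with $a_k=y_k$. Given $U$, apply it to the second argument, with $a_k=U*\delta_k$. The two values of $\beta$ are $\max_k|\ip{W}{\delta_k}|$ and $\max_k|\ip{U}{\delta_k}|$, and both have second moment at most $CL$. Since $N^{-1/2}\le\rho$,
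\begin{equation}\label{e:couple}
\EE\{F(V,W)-F(U,U')\}^2\le C(L\rho^2+\rho)\le C\eps^2r^2.
\end{equation}
By Markov's inequality, $\PP\{|F(V,W)-F(U,U')|>r\mid U',W\}\le\eps$ outside an event of probability $C\eps$.

By \eqref{e:quant}, $\EE g(U')\ge\alpha+3\eps$. Lemma~\ref{l:conc} then gives $g(U')\ge\alpha+2\eps$ outside an event of probability $C\eps^2$. Moreover, $g(w)\le\PP\{F(U,w)>0\}$. Hence, with probability at least $1-C\eps$, both \eqref{e:denom} and
\[
\PP\{F(V,W)>-r\mid W\}\ge\alpha+\eps
\]
hold. Call this event $\mathcal E$. On $\mathcal E$, the inequality $F(V,W)>-r$ implies $\ip{V}{y_k}>t+\eps\sigma_k/2\ge t\hat s_k$ for some $k$. Therefore $\PP\{\max_kR_k(V)>t\mid W\}>\alpha$ on $\mathcal E$.

\medskip\noindent\textbf{Step 5: the sampling distribution.}
On $\mathcal E$, the event $\tilde p\le\alpha$ thus forces $\max_kR_k(W)>t$. Put $b'_k=t-\eps\sigma_k/2$. By \eqref{e:decomp}, $\tilde H_{0\mathrm N}$ and \eqref{e:denom}, some $k$ then satisfies
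\[
\ip{W}{m_k}\ge\ip{W}{y_k}>t\hat s_k\ge b_k'.
\]
Lemma~\ref{l:slice} with $a_k=m_k$ and $\beta=0$ now gives
\[
\PP(\tilde p\le\alpha)\le1-\PP(A\le b'-r)+C\eps.
\]
By \eqref{e:compare} at $b'$ and \eqref{e:quant},
\[
\max\{\PP(A\le b'-r),1/2\}\ge\PP(Q\le t+2r)-C\eps\ge1-\alpha-C\eps.
\]
The right side exceeds $1/2$, because $\alpha\le0.49$ and $\eps$ is small. So $\PP(A\le b'-r)\ge1-\alpha-C\eps$, which proves Theorem~\ref{t:main}.

\medskip\noindent\textbf{Matched pairs.}
Put
\[
m_{ik}=\frac{D_{ik}(1)-D_{ik}(-1)}{2s_k},\qquad \delta_{ik}=\frac{D_{ik}(1)+D_{ik}(-1)}{2s_k}.
\]
Then \eqref{e:norm} holds and $\ip{1_n}{\delta_k}=n\tau_k/s_k$. The observed differences between the two members of each pair, taken in a fixed order, are $s_ky_k$ with $y_k=m_k+W*\delta_k$. With $\hat s_k=|y_k|$ and $R_k(v)=\ip{v}{y_k}/\hat s_k$, the paired $t$ statistic is $R_k\{(n-1)/(n-R_k^2)\}^{1/2}$. Steps 1--5 apply with $V=U$ and $W=U'$. The last term of \eqref{e:shat} is absent, and Lemma~\ref{l:slice} is not needed.
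\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Let $n=\lfloor cN^{1/2}/2\rfloor$. Draw the vectors $u_l$ of Lemma~\ref{l:gumbel} independently of $(V,W)$. Probabilities include their randomness until the last paragraph. Let $K\ge1$ be a constant chosen below. Index the outcomes by $k=(\eta,l,s)$, where $\eta\in\{\pm1\}^n$, $l\le2^n$ and $s=\pm1$. With $\theta_\eta=K\sum_{i\le n}\eta_i/N'$, set
\[
\big(Y_{ik}(1),Y_{ik}(2)\big)=
\begin{cases}
(2K\eta_i,\ 0),&i\le n,\\
(su_{il}-\theta_\eta,\ su_{il}+\theta_\eta),&i>n.
\end{cases}
\]
Then $\tau=0$, and $\log d=(2n+1)\log2\le cN^{1/2}$ for large $N$. The family is closed under negation, so $p=\tilde p$. The statistic $R_k$ does not depend on location or scale, so here we let $y_k$ be the raw observed vector.

Put $G=\sum_{i\le n}W_i$. Maximizing over $\eta$, $l$ and $s$ gives
\begin{align*}
\max_k\ip{W}{y_k}&=Kn+M(W),\\
\max_k\ip{V}{y_k}&\le Kn+KG+M(V)+\frac{Kn}{N'}\Big|\sum_{i>n}V_iW_i\Big|.
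\end{align*}
The last term is $O_\PP(1)$. By Lemma~\ref{l:gumbel}, with probability tending to one, $|\ip{v}{y_k}|\le2(Nn)^{1/2}$ for all $k$ and for $v=1_N,V,W$. Let $s_*^2=N'+2K^2(n+G)$, which is the same for all $k$ and is $N\{1+o(1)\}$. Then
\[
\hat s_k^2-s_*^2=-2s\theta_\eta\ip{W}{u_l}+N'\theta_\eta^2-\ip{1_N}{y_k}^2/N.
\]
The first two terms are $o_\PP(n)$ uniformly in $k$. With probability tending to one, we therefore have $|\hat s_k^2-s_*^2|\le5n$ and $|s_*/\hat s_k-1|\le3n/N$ for all $k$. It follows that $|s_*R_k(v)-\ip{v}{y_k}|\le3cn^{1/2}$ for $v=V,W$. Hence, with probability tending to one,
\begin{equation}\label{e:gap}
s_*\Big\{\max_kR_k(W)-\max_kR_k(V)\Big\}\ge-KG+M(W)-M(V)-7cn^{1/2}.
\end{equation}

By Lemma~\ref{l:gumbel}, $M(V)-M(W)=O_\PP\{(N/n)^{1/2}\}=O_\PP(n^{1/2})$, and its law does not involve $K$. Choose $\lambda>0$ so that
\[
\limsup_N\PP\{M(V)-M(W)+7cn^{1/2}\ge\lambda n^{1/2}\}<\alpha\gamma/4.
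\]
Let $\mathcal B$ be the union of this event and the failure of \eqref{e:gap}. On $\{KG\le-\lambda n^{1/2}\}$ we have $p\le\PP\{\mathcal B\mid W,(u_l)\}$. By Markov's inequality, this conditional probability exceeds $\alpha$ with probability at most $\gamma/4$ for large $N$. The standardized hypergeometric variable $G/n^{1/2}$ is asymptotically standard normal. Choose $K$ with $\Phi(-\lambda/K)>1/2-\gamma/4$. Then $\PP(p\le\alpha)\ge1/2-\gamma/2$ for large $N$.

Finally, $M(1_N)\le2(Nn)^{1/2}$ with probability tending to one. On that event, $\bar Y_k\to0$ and $s_k^2/N\to1$ uniformly in $k$, so $\rho\le3KN^{-1/2}$ for large $N$. By averaging, some realization of $(u_l)$ in that event has rejection probability at least $1/2-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:normal}]
Let $n=\lfloor cN^{1/3}/2\rfloor$, so that $(N/n)^{1/2}$ has order $n$. Index the outcomes as in the previous proof. Under both treatments, let outcome $k$ be the vector $y_k$ with entries $K\eta_i$ for $i\le n$ and $su_{il}$ for $i>n$. Then $H_{0\mathrm F}$ holds, and $\log d\le cN^{1/3}$ for large $N$.

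Let $\Pi$ project onto the orthogonal complement of $1_N$ and $W$, and let $\xi\sim\mathcal N(0,I_N)$ be independent of everything else. Put $\xi_k^*=\ip{\xi}{\Pi y_k}/|\Pi y_k|$. Given the data, $\xi^*\sim\mathcal N(0,\hat\Gamma)$. Also $t_k(W)=(1-2/N)^{1/2}\ip{W}{y_k}/|\Pi y_k|$.

Put $s_*^2=N'+K^2n$. Uniformly in $k$, the inner products of $y_k$ with $1_N$, $W$ and $\xi$ are $O_\PP\{(Nn)^{1/2}\}$. Hence $|\Pi y_k|^2=s_*^2+O_\PP(n)$ and $\ip{\xi}{\Pi y_k}=\ip{\xi}{y_k}+O_\PP(n^{1/2})$, again uniformly. Since $\sum_{i\le n}|\xi_i|=(2/\pi)^{1/2}n+o_\PP(n)$, maximizing over $k$ gives
\[
s_*\Big\{\max_k|t_k(W)|-\max_k|\xi_k^*|\Big\}
=K\{1-(2/\pi)^{1/2}\}n+M(W)-M(\xi)+o_\PP(n).
\]
Lemma~\ref{l:gumbel} gives $M(W)=\sqrt{N'}x_N+O_\PP(n)$. Its second claim and a union bound give $\{M(\xi)-\sqrt{N'}x_N\}_+=O_\PP(n)$. Neither variable involves $K$. So for a large constant $K$, the display is positive with probability at least $1-\alpha\gamma/2$ for all large $N$. By Markov's inequality, $\PP(p_{\mathrm G}>\alpha)\le\gamma/2$. Select a realization of $(u_l)$ as in the previous proof.
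\end{proof}

\section{Proofs of Other Results}\label{a:other}
\begin{proof}[Proof of Corollary~\ref{c:iff}]
Theorem~\ref{t:main} gives sufficiency. If $\log d_N\ge cN^{1/2}$ along a subsequence for some $c>0$, use the tables of Theorem~\ref{t:sharp} there, with $\gamma<0.01$. Repeat outcomes until there are $d_N$ of them. This changes neither $\rho$ nor the $p$-values.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fwer}]
Let $\mathcal K_0$ index the true hypotheses. A false rejection requires $p_{\mathcal K_0}\le\alpha$. Apply Theorem~\ref{t:main} to the outcomes in $\mathcal K_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:unbal}]
By symmetry, assume $p_1<p_2=1-p_1$. Take centered, uniformly bounded columns $e_0,\ldots,e_d\in\RR^N$ whose covariance matrix tends to the identity. Set $Y_{ik}(1)=e_{ik}$ and $Y_{ik}(2)=e_{ik}+e_{i0}$, so that $\tau=0$. The covariance matrix of the pooled observed outcomes tends in probability to $I_d+p_21_d1_d^{\top}$. Let $\xi_0,\ldots,\xi_d$ be independent standard normals. By the finite population central limit theorem and the consistency of sample variances \citep{LD}, the law of $(t_k(W))_k$ and the conditional law of $(t_k(V))_k$ converge, the latter in probability, to the laws of
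\[
\left(\frac{\xi_k+p_1\xi_0}{(1+p_1)^{1/2}}\right)_{k\le d}
\qquad\text{and}\qquad
\left(\frac{\xi_k+p_2^{1/2}\xi_0}{(1+p_2)^{1/2}}\right)_{k\le d}.
\]
Divide the largest absolute entry of each vector by $(2\log d)^{1/2}$. As $d\to\infty$, the ratios converge in probability to $(1+p_1)^{-1/2}$ and $(1+p_2)^{-1/2}$. The first limit is larger, so a sufficiently large fixed $d$ gives the claim.
\end{proof}

\end{document}
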